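# CoinFree: The Price of Determinism in Filtering Data with Humans

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowd filtering strategy asks workers about an item until it can accept or reject the item. The cheapest strategy that meets an error threshold generally tosses a coin. We ask how many questions this coin can save. We work in the CrowdScreen model, with one filter, a budget of $m$ questions per item, independent answers, and known error rates $e_0,e_1>0$ with $e_0+e_1<1$. We give an algorithm that uses $O(m^4)$ arithmetic operations and finds a deterministic ladder strategy meeting any attainable error threshold. Its expected cost exceeds the probabilistic optimum by less than $2/(1-|e_0-e_1|)$ questions, and thus by less than two when the error rates are equal. When both rates are at most $1/2$, the excess is also at most $\kappa=2.12696\ldots$. Both bounds are best possible, even for deterministic strategies that remember the order of the answers.

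## 1. INTRODUCTION

Suppose we want to use humans to find the images in a collection that show a scientist. Workers make mistakes, so we ask several of them about each image, and a *strategy* tells us when to stop. Parameswaran et al. [8] formalized the problem of minimizing the expected number of questions under a bound on the expected error.

They gave two kinds of solutions. The best *probabilistic* strategy comes from a linear program. For users who want a fixed rule, they proposed an exponential search over *deterministic* strategies with a simple boundary, called ladder shapes. They conjectured that this search finds the best deterministic strategy. In their experiments, the probabilistic strategy was usually slightly cheaper.

But how much cheaper can it be? Can the saving grow with the budget, or as the workers become noisier? At first sight it can. The optimal strategy needs a coin at only one point, but that coin may decide whether to begin a very long interrogation. Indeed, replacing the coin by "continue" can cost arbitrarily many questions (Theorem 4.2).

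We show that there is a better way to remove the coin. We commit to the *one* question that the coin was deciding on, freeze the strategy up to that time, and optimize the remainder again. This produces a new coin at a later time, and we repeat. Each commitment wastes at most one question on the items that reach it. Furthermore, one of the two answers to that question ends the interrogation, so an item meets few commitments on average.

Our contributions are the following. Throughout, $e_0$ and $e_1$ are the false positive and false negative rates.

- In Section 3, we give a polynomial-time algorithm whose ladder strategy is within $2/(1-|e_0-e_1|)$ questions of the probabilistic optimum. The bound does not depend on the budget, the selectivity or the error threshold.
- In Section 4, we show that this bound is tight for every value of $|e_0-e_1|$.
- In Section 5, we take $e_0,e_1\le 1/2$ and show that the worst-case price of determinism is exactly
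$$\kappa=2+\max_{1/2\le a\le 1}\frac{a+a^2+a^3-1}{1+16a^4}=2.12696\ldots$$
- In Section 6, we extend the first bound to ratings and to workers with different known accuracies.

In particular, the conjecture of [8] holds up to these additive constants. We do not settle its exact form.

## 2. PRELIMINARIES

### 2.1 Formal Definitions

An item satisfies the filter ($V=1$) with probability $s\in(0,1)$. Given $V$, the answers are independent. A worker answers YES with probability $a=1-e_1$ if $V=1$, and with probability $b=e_0$ if $V=0$. We assume $0<b<a<1$.

The grid point $u=(x,y)$ represents $x$ NO answers and $y$ YES answers. Its *depth* is $|u|=x+y$, and its *children* are $u+N$ and $u+Y$, where $N=(1,0)$ and $Y=(0,1)$. We write $0$ for the origin. As in [8], let
$$S_1(u)=s\,a^y(1-a)^x,\qquad S_0(u)=(1-s)\,b^y(1-b)^x .$$
Then $S=S_0+S_1$ is the probability of any one sequence of answers leading to $u$, and $\rho=S_1/S_0$ is the odds that $V=1$. A point is *low* if $\rho\le1$ and *high* otherwise.

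A set $B$ of points of depth less than $m$ defines a deterministic strategy. It continues at the points of $B$. Elsewhere it returns Fail at low points and Pass at high points.

A *ladder strategy* [8] is bounded by two lattice paths that move only up and right, start on the two axes, and meet. It returns Pass on the upper path, returns Fail on the lower path, and continues between them. We also count stopping at the origin as a ladder strategy.

### 2.2 Metrics

We write $C$ for the expected number of questions and $E$ for the probability of a wrong decision. Stopping at $u$ contributes error $M(u)=\min(S_0(u),S_1(u))$ for each path to $u$. One more question reduces this by
$$J(u)=M(u)-M(u+N)-M(u+Y)\ge0 .$$
Note that $J(u)=0$ if both children are low or both are high.

The *cost* $D_B$ and the *gain* $\Gamma_B$ are zero outside $B$. For $u\in B$,
$$D_B(u)=S(u)+D_B(u+N)+D_B(u+Y),$$
$$\Gamma_B(u)=J(u)+\Gamma_B(u+N)+\Gamma_B(u+Y).$$
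Thus $C(B)=D_B(0)$ and $E(B)=M(0)-\Gamma_B(0)$. Removing points from $B$ never increases a cost or a gain.

### 2.3 The Problem

An instance consists of $s,e_0,e_1$, a budget $m$ and a threshold $\tau$. A strategy is *feasible* if it never asks more than $m$ questions and has $E\le\tau$. (We use non-strict constraints so that minima are attained.)

Let OPT be the least cost of a feasible strategy. Let DET be the least cost of a feasible deterministic strategy. In both definitions, strategies may depend on the order of the answers.

**PROBLEM 1 (PRICE OF DETERMINISM).** *How large can* $\mathrm{DET}-\mathrm{OPT}$ *be? Can we efficiently find a ladder strategy that achieves the worst-case bound?*

### 2.4 Computing Indices at Grid Points

This subsection collects standard facts, whose origins we discuss in Section 7.

Consider a decision tree that starts at $u$ and asks between $1$ and $m-|u|$ questions. Its cost $D$ is the sum of $S$ over its question nodes. Its gain $\Gamma$ is $M(u)$ minus the error contributed by its leaves. For a price $\lambda\ge0$, its *value* is $\lambda\Gamma-D$.

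Let $Q_\lambda(u)$ be the largest value of such a tree, and let $G_\lambda=\max(0,Q_\lambda)$, with $G_\lambda=0$ at depth $m$. Then
$$Q_\lambda(u)=\lambda J(u)-S(u)+G_\lambda(u+N)+G_\lambda(u+Y)\ \ge\ -S(u). \tag{1}$$
The *index* $\nu(u)$ is the least ratio $D/\Gamma$ among trees with positive gain, or $\infty$ if there is no such tree. Thus $Q_\lambda(u)$ has the sign of $\lambda-\nu(u)$.

We say that $B$ is *$\lambda$-optimal beyond depth $t$* if, among points deeper than $t$, it contains all those with $\nu<\lambda$ and none with $\nu>\lambda$. Backward induction then gives $\lambda\Gamma_B-D_B=G_\lambda$ at these points. For an arbitrary $B$, we have $\lambda\Gamma_B-D_B\le G_\lambda$. Since a probabilistic strategy is a mixture of deterministic ones,
$$\mathrm{OPT}\ \ge\ \lambda\,(M(0)-\tau)-G_\lambda(0)\qquad\text{for all }\lambda\ge0. \tag{2}$$

The set $\{\nu<\infty\}$ is $\lambda$-optimal for all large $\lambda$, so it minimizes the error. It consists of the points with positive gain under the strategy that asks all $m$ questions.

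To compute the indices, start with $K=\{\nu<\infty\}$. If $\lambda$ is the largest index in $K$, then $K$ is $\lambda$-optimal. Hence $D_K(u)/\Gamma_K(u)\le\lambda$ on $K$, with equality exactly when $\nu(u)=\lambda$. We remove a point of largest ratio and repeat. This lists the points by nonincreasing index in $O(m^4)$ arithmetic operations. For rational inputs, all numbers have length polynomial in $m$ and the input length.

**LEMMA 2.1 (ORDER).** *Let $|u|\le|w|$ and $\nu(w)<\infty$. If $\rho(w)<\rho(u)\le1$ or $\rho(w)>\rho(u)\ge1$, then $\nu(u)<\nu(w)$.*

PROOF. The two cases are symmetric, so consider the first. Take a tree attaining $\lambda=\nu(w)$. Let $P_V$ be its probability of returning Pass given $V$, and let $L_V$ be its expected length given $V$. When started at a low point, the tree has value
$$S_1\cdot(\lambda P_1-L_1)-S_0\cdot(\lambda P_0+L_0). \tag{3}$$
This vanishes at $w$, so it is positive at $u$. The tree fits within the budget at $u$, and hence $Q_\lambda(u)>0$. □

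## 3. DETERMINISTIC STRATEGIES

### 3.1 The Pin Algorithm

Like the **shrink** heuristic of [8], our algorithm removes points in order of their ratio of cost to gain. The difference is in what happens when a point cannot be removed. We call the algorithm **pin**.

1. Set $B=\{\nu<\infty\}$ and $t=-1$. If $E(B)>\tau$, report that no strategy is feasible.
2. Process the points $u$ of this set in order of nonincreasing index, breaking ties arbitrarily.
   - If $|u|\le t$, leave $u$ in $B$.
   - Otherwise, if $E(B\setminus\{u\})\le\tau$, remove $u$.
   - Otherwise, *pin* $u$: leave it in $B$ and set $t=|u|$.
3. Return $B^*=\{u\in B:\Gamma_B(u)>0\}$.

The algorithm uses $O(m^4)$ operations. From now on, $B$ denotes the set at the end of Step 2. Step 3 changes no gain and does not increase the cost, so $B^*$ is feasible.

Let $v_1,\ldots,v_r$ be the pins in order. Their depths strictly increase, and the prices $\lambda_i=\nu(v_i)$ are nonincreasing. If $r=0$, then $B$ is empty and the cost is zero, so we assume $r\ge1$.

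Let $B_i$ be the current set when $v_i$ is pinned. Put $B_{r+1}=B$, $\lambda_{r+1}=0$ and $|v_0|=-1$. Two facts follow from the algorithm:

- $B_i$ is $\lambda_i$-optimal beyond depth $|v_{i-1}|$.
- For $j>i$, the set $B_j$ is contained in $B_i$ and agrees with it up to depth $|v_i|$.

Let $n(u)$ count the paths from $0$ to $u$ whose earlier points all lie in $B$. For $u\in B^*$, all these paths lie in $B^*$.

Let $\Delta_i=\tau-E(B_i)$ be the unused error allowance. Removing $v_i$ from $B_i$ would add $n(v_i)\Gamma_{B_i}(v_i)$ to the error, which is more than $\Delta_i$. Therefore
$$q_i:=\Delta_i/\Gamma_{B_i}(v_i)\qquad\text{satisfies}\qquad 0\le q_i<n(v_i).$$
Intuitively, a coin at $v_i$ could stop $q_i$ of the paths that reach it. We call $q_iS(v_i)$ the *charge* of the pin.

To illustrate, take $s=1/2$, $e_0=e_1=1/4$, $m=3$ and $\tau=1/5$. If $(0,1)$ is processed first, the pins are $(0,1)$ and $(1,1)$, with $q_1=q_2=14/15$. The output asks until two answers agree and costs $19/8$, while $\mathrm{OPT}=26/15$. The difference is $\frac{14}{15}(\frac12+\frac3{16})$, which is exactly the sum of the charges.

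### 3.2 The One-Question Principle

A pin may start a long interrogation. Nevertheless, it is only responsible for the first question.

**THEOREM 3.1 (ONE-QUESTION PRINCIPLE).** $\ C(B^*)\le\mathrm{OPT}+\sum_{i=1}^r q_iS(v_i)$.

PROOF. Let $\Phi_i=C(B_i)+\lambda_i(E(B_i)-\tau)$. Since $B_1$ is $\lambda_1$-optimal everywhere, (2) gives $\Phi_1\le\mathrm{OPT}$. Also, $\Phi_{r+1}=C(B)\ge C(B^*)$. It suffices to show that $\Phi_{i+1}-\Phi_i\le q_iS(v_i)$.

Write $v=v_i$, $\lambda=\lambda_i$, $\mu=\lambda_{i+1}$ and $\Gamma=\Gamma_{B_i}(v)$. Define
$$\ell(w)=G_\mu(w)-\bigl(\mu\Gamma_{B_i}(w)-D_{B_i}(w)\bigr)\ge0 .$$
The set $B_{i+1}$ agrees with $B_i$ up to depth $|v|$ and is $\mu$-optimal beyond it. Hence
$$\Phi_{i+1}-\Phi_i=(\lambda-\mu)\,q_i\Gamma-\sum_{|w|=|v|+1}n(w)\,\ell(w).$$
Since $G_\lambda(v)=0$, we have $D_{B_i}(v)=\lambda\Gamma$. So (1) gives
$$\ell(v+N)+\ell(v+Y)=Q_\mu(v)+(\lambda-\mu)\Gamma .$$
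Both children have $n(w)\ge n(v)>q_i$. Dropping the other terms of the sum, we obtain
$$\Phi_{i+1}-\Phi_i\le-q_iQ_\mu(v)\le q_iS(v).\qquad\square$$

Next we show that a pin always has a terminating child.

**LEMMA 3.2 (WALL).** *Let $v_i=(x,y)$ be a low pin.*

*(a) $B_i$ contains no point $w$ with $|w|\ge|v_i|$ and $\rho(w)<\rho(v_i)$.*

*(b) $\Gamma_{B_i}(x',y')=0$ whenever $x'>x$ and $y'\le y$. In particular, no such point is in $B^*$.*

*If $v_i$ is a high pin, then (a) holds with $\rho(w)>\rho(v_i)$ instead.*

PROOF. For (a), we may assume $\nu(w)<\infty$. Lemma 2.1 gives $\nu(w)>\lambda_i$, and $B_i$ is $\lambda_i$-optimal at the depth of $w$. The same argument applies to high pins.

For (b), points of depth at least $|v_i|$ are covered by (a). Now take a shallower point $(x',y')$. Its descendants of depth at most $|v_i|$ have smaller odds than $v_i$, and so they are low. Thus $J=0$ on every path from $(x',y')$ until the path reaches depth $|v_i|$. At that depth the path is outside $B_i$, by (a). □

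An *exit* is a pair $(u,w)$ with $u\in B^*$ and $w\notin B^*$ a child of $u$. We call it the NO exit or the YES exit of $u$, and give it *weight* $n(u)S(w)$. The weight is the probability that the strategy ends with this step, so the weights sum to at most one.

**LEMMA 3.3 (SLACK).** *Every pin belongs to $B^*$. Moreover, $\Delta_j\le q_i\,\Gamma_{B_j}(v_i)$ for $i<j\le r+1$.*

PROOF. We have
$$\Delta_i-\Delta_j=\sum_{|w|=|v_i|+1}n(w)\bigl(\Gamma_{B_i}(w)-\Gamma_{B_j}(w)\bigr)\ \ge\ n(v_i)\bigl(\Gamma_{B_i}(v_i)-\Gamma_{B_j}(v_i)\bigr).$$
Replacing $n(v_i)$ by the smaller $q_i$ gives the inequality in the lemma. If $\Gamma_B(v_i)$ were zero, the display with $j=r+1$ would give $\Delta_{r+1}<0$, contradicting feasibility. □

### 3.3 Ladders and the General Bound

**LEMMA 3.4 (LADDER).** *The strategy $B^*$ is a ladder strategy.*

PROOF. At any fixed depth, the points removed in Step 2 form an initial part of the processing order. By Lemma 2.1, $B$ therefore has the following property:

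(∗) If $u$ is in the set and $u'=u+Y-N$ is a low grid point, then $u'$ is in the set. The same holds if $u'=u+N-Y$ is a high grid point.

We show by backward induction on depth that $B^*$ satisfies (∗). Let $u\in B^*$, and let $u'=u+Y-N$ be low. Both children of $u$ are low, so $J(u)=0$ and one of them is in $B^*$. By induction, $u+Y\in B^*$. This point is also a child of $u'\in B$, so $u'\in B^*$. The high case is symmetric.

Thus each depth, read in order of increasing $y$, consists of Fail points, then continue points, then Pass points. The YES child of a point $u\in B^*$ is never a Fail point, because otherwise both children would be Fail points and $u$ would have no gain. Similarly, the NO child is never a Pass point.

It follows that the reachable continue points at each depth form an interval, and that each end of the interval is a child of the corresponding previous end. The last interval is a single point, since two neighbors share a child that can be neither Pass nor Fail. So the reachable continue points fill the region between two monotone lattice paths with common endpoints.

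Let $h_0\le\dots\le h_X$ be the heights of the columns of this region. The upper ladder joins the points $(x,h_x+1)$, going up and then right, and ends at $(X+1,h_X+1)$. The lower ladder is built from the rows in the same way. □

We can now bound the charges. At a low point $v$, we have $S_1(v)\le S_0(v)$, so
$$\frac{S(v+N)}{S(v)}\ge\frac{(1-a)+(1-b)}2=\frac{1-e_0+e_1}2 .$$
At a high point, similarly, $S(v+Y)/S(v)\ge(a+b)/2=(1+e_0-e_1)/2$.

By Lemmas 3.2 and 3.3, every low pin has a NO exit and every high pin has a YES exit. Since $q_i<n(v_i)$, the charge of a pin is less than $2/(1-|e_0-e_1|)$ times the weight of this exit. Different pins have different exits. Summing and applying Theorem 3.1 proves the following.

**THEOREM 3.5 (GENERAL BOUND).** *On every feasible instance,* **pin** *uses $O(m^4)$ arithmetic operations and returns a feasible ladder strategy with*
$$C<\mathrm{OPT}+\frac{2}{1-|e_0-e_1|}.$$

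## 4. PROBABILISTIC STRATEGIES

We now construct instances on which the coin is as useful as possible. Define
$$A_k=\sum_{j<k}S(0,j),\qquad s_h=\frac{b^h}{a^h+b^h}.$$
Here $A_k$ is the cost of the *column strategy*, which asks until it sees a NO or has seen $k$ YES answers. The point $(0,h)$ is low exactly when $s\le s_h$.

**THEOREM 4.1 (LOWER BOUNDS).** *For each $\beta\in[0,1)$, the supremum of* $\mathrm{DET}-\mathrm{OPT}$ *over feasible instances with $|e_0-e_1|=\beta$ is $2/(1-\beta)$. Over feasible instances with $e_0,e_1\le1/2$, the supremum is at least $\kappa$.*

PROOF. Take $s=s_h$ and $m=h+1$. Then $(0,m)$ is the only high point within the budget. A deterministic tree with error below $s$ must reach this point, and so it costs at least $A_m$.

The column strategy costs $A_m$ and has error $s-\gamma$ for some $\gamma>0$. Put $\tau=s-\varepsilon\gamma$ with $0<\varepsilon<1$. A coin at the origin that runs the column strategy with probability $\varepsilon$, and otherwise returns Fail, is feasible. Hence $\mathrm{DET}-\mathrm{OPT}\ge(1-\varepsilon)A_{h+1}$.

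For the first claim, note that $A_{h+1}\ge\sum_{j\le h}b^j$. Keep $e_0-e_1=\beta$, and let $e_0+e_1\to1$, $h\to\infty$ and $\varepsilon\to0$. Then $b\to(1+\beta)/2$, and the lower bound tends to $2/(1-\beta)$. Theorem 3.5 gives the matching upper bound.

For the second claim, take $b=1/2$ and $h=4$. Then
$$A_5=2+\frac{a+a^2+a^3-1}{1+16a^4},$$
whose supremum over $a$ is $\kappa$. □

The maximum occurs at $e_0=1/2$ and $e_1\approx0.162$, with a budget of five questions.

**Why not round once?** Modify $B_1$ to stop at $v_1$ with probability $q_1/n(v_1)$. The resulting strategy has error $\tau$ and cost $\Phi_1\le\mathrm{OPT}$, so it is optimal. Thus $B_1$ is an optimal probabilistic strategy with its coin replaced by "continue". This simple rounding has no additive guarantee.

**THEOREM 4.2 (ROUNDING ONCE).** *For every $L$, there is an instance with $e_0=e_1$ on which $\mathrm{OPT}<1$ and $C(B_1)>L$.*

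PROOF. Let $p_t$ be the probability that $y>x$ after each of the first $t$ answers. For fair answers, $\sum_t p_t$ diverges. So we can choose $T\ge1$, and then $e_0=e_1$ close to $1/2$, such that $\sum_{t=1}^Tp_t>L$ given either value of $V$. Choose $s$ so that all points of depth at most $T$ are low.

The index $\lambda=\nu(0)$ is finite for large $m$ and is nonincreasing in $m$. Choose $m$ with $m-T>\lambda^2$. For $\tau$ sufficiently close to $s$ from below, the origin is the first pin and $\mathrm{OPT}=\lambda(s-\tau)<1$.

We have $Q_\lambda(0)=J(0)=0$, and $G_\lambda(1,0)=0$ by Lemma 2.1. So (1) gives $G_\lambda(0,1)=1$. A tree attaining this value has $D\le\lambda\Gamma\le\lambda$. Cut it off after $m-T$ questions. By Markov's inequality, its value drops by at most $\lambda^2/(m-T)<1$ and remains positive.

By (3), the cut tree has positive value at every point with $y>x$ and depth at most $T$. All these points therefore lie in $B_1$, which gives $C(B_1)>L$. □

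## 5. ERROR RATES AT MOST ONE HALF

If $e_0,e_1\le1/2$, the bound of Theorem 3.5 can still approach four. In this section, we show that **pin** does much better.

**THEOREM 5.1 (SHARP CONSTANT).** *On every feasible instance with $e_0,e_1\le1/2$,* **pin** *returns a feasible ladder strategy with $C\le\mathrm{OPT}+\kappa$. If the origin is not pinned, then $C\le\mathrm{OPT}+2$. By Theorem 4.1, $\kappa$ cannot be replaced by a smaller constant.*

The case $e_0=e_1$ follows from Theorem 3.5. Exchanging YES with NO and $V$ with $1-V$ if necessary, we assume $e_1<e_0\le1/2$. Then $a(1-a)<b(1-b)$, so
$$\rho(u+N+Y)<\rho(u). \tag{4}$$
We need the following calculation, which is proved in the appendix.

**LEMMA 5.2 (COLUMN).** *If $b\le1/2\le a$ and $s\le s_h$, then $A_{h+1}\le\kappa$.*

### 5.1 Paying with Exits

We give each exit funds equal to twice its weight, so the total funds are at most two. We will use them to pay the charges. Let
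$$f(u)=S(u+Y)-S(u+N)=(2a-1)S_1(u)-(1-2b)S_0(u).$$
Then $|f|\le S$, $f(u)=f(u+N)+f(u+Y)$, and
$$S(u)=2S(u+N)+f(u)=2S(u+Y)-f(u).$$
Since $2a-1>1-2b\ge0$, we have $f\ge0$ at high points. We also have
$$f(u)\le2bS_0(u)\le4S(u+N+Y)\qquad\text{if $u$ is low}, \tag{5}$$
$$f(u)\le aS_1(u)\le bS_0(u)\le2S(u+N+Y)\qquad\text{if $u+Y$ is low}. \tag{6}$$

**LEMMA 5.3 (PAYMENT).** *The funds suffice to pay for all high pins and for all low pins in columns whose lowest pin is not the origin. The NO exits in a column are used only for the low pins of that column.*

PROOF. A high pin $u$ takes $n(u)S(u)$ from its YES exit. This leaves $n(u)f(u)\ge0$ there.

Now fix a column containing low pins. Let $v=v_i$ be the lowest and $z=v+(k-1)Y$ the highest. By Lemma 3.2(b), no point of the column at or below $z$ has its NO child in $B^*$. Also, $J=0$ strictly below $z$. Since $v$ has positive gain, all of $v,v+Y,\ldots,z$ lie in $B^*$.

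For a later low pin $v_j$ in this column, the same two facts, with Lemma 3.2(b) applied to $B_j$, give $\Gamma_{B_j}(v)=\Gamma_{B_j}(v_j)$. By Lemma 3.3, $q_j\le q_i<n(v)$. The low pins of the column therefore have total charge at most
$$n(v)\sum_{j<k}S(v+jY)=n(v)\sum_{j<k}2S(v+jY+N)+n(v)F,\qquad\text{where } F=\sum_{j<k}f(v+jY).$$
We pay the first sum from the NO exits of $v,\ldots,z$. It remains to pay $n(v)F$.

Suppose $v\ne0$. Write $n(v)=n_Y+n_N$, according to whether a path enters $v$ by a YES or by a NO.

*Paths entering by a YES.* If $n_Y>0$, then $v-Y$ is in $B^*$, and its NO exit is unused. Since $v,\ldots,z$ are low and $b\le1/2$,
$$F\le\sum_{j<k}S_1(v+jY)\le\sum_{j<k}S_0(v+jY)\le2S_0(v)\le2S_0(v-Y+N).$$
So this exit pays $n_YF$.

*Paths entering by a NO.* If $n_N>0$, then $w=v-N$ is in $B^*$ and $n(w)=n_N$. There are two cases.

*Case 1: $w+Y\in B^*$.* Paths can also enter the column through $w+Y$. Hence $n(v+jY)\ge n(v)+n_N\ge 2n_N$ for $1\le j\le k$.

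- For $j\le k-2$, the NO exit of $v+(j+1)Y$ has at least $2n_NS(v+(j+1)Y+N)$ left. By (6), this pays $n_Nf(v+jY)$.
- If $z+Y\in B^*$, then it has a NO exit, by (4) and Lemma 3.2(a). This exit holds at least $4n_NS(z+Y+N)$, which pays $n_Nf(z)$ by (5).
- If $z+Y\notin B^*$, then the YES exit of $z$ pays $n_Nf(z)$, because $f(z)\le S(z+Y)$.

*Case 2: $w+Y\notin B^*$.* We use the YES exit of $w$. Telescoping gives $F=f(w)-f(w+kY)$.

- If $w$ is a high pin, then $w+kY$ is high, so $F\le f(w)$. The amount $n(w)f(w)$ is exactly what that pin left behind.
- Otherwise, the exit still holds $2n(w)S(w+Y)$, and $F\le S(w+Y)+S(w+kY)\le2S(w+Y)$.

Finally, no point serves both as $z$ for its own column and as $w$ for the next, because $z+N\notin B^*$ while $w+N\in B^*$. Thus no funds are spent twice. □

If the origin is not a low pin, Lemma 5.3 bounds the total charge by two. Theorem 3.1 then completes the proof in this case.

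### 5.2 A Pin at the Origin

Now suppose the origin is a low pin. Then $\gamma=s-\tau$ is positive. Let $z=(0,k-1)$ be the highest low pin in column $0$, and let $p=(0,k)$. As in the proof of Lemma 5.3, the points $0,\ldots,z$ lie in $B^*$ and have NO exits. So every pin of depth at most $k$ is in column $0$.

**Charges in the first column.** Let $v_i$ be a low pin in column $0$. Starting from $v_i$, the strategy $B_i$ continues only at points with odds at least $\rho(v_i)$, by Lemma 3.2(a). It therefore stops only at points with odds at least $\omega=\rho(v_i+N)<1$. At such points $M\ge\omega S_0$. Summing over the stopping paths gives
$$\Gamma_{B_i}(v_i)\le S_1(v_i)-\omega S_0(v_i)=S_1(v_i)\,\frac{a-b}{1-b}\le S(v_i)\,\frac{a-b}{2(1-b)}.$$
Since $\Gamma_{B_i}(0)=\Gamma_{B_i}(v_i)$, we have $\Delta_i=\Gamma_{B_i}(v_i)-\gamma$. The charge of $v_i$ is thus at most
$$S(v_i)-\gamma\,\frac{2(1-b)}{a-b}\ \le\ S(v_i)-\gamma\max\Bigl(2,\frac1{a-b}\Bigr).$$
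Both $0$ and $z$ are pins. Hence the low pins of column $0$ have total charge at most $A_k-\Lambda\gamma$, where
$$\Lambda=2\ \text{ if }k=1,\qquad\Lambda=\frac2{a-b}\ \text{ if }k\ge2 .$$
If there are no other pins, Lemma 5.2 finishes the proof.

**The remaining charges.** Otherwise $p\in B^*$, and $p$ has a NO exit by (4) and Lemma 3.2(a). Put $H=S_1-S_0$. The set $B_r\setminus\{v_r\}$ is infeasible, so its gain at the origin is less than $\gamma$. There are two cases.

*(i) The last pin is $p$.* Then $p$ is high, and it is the only remaining pin. The set $B_r\setminus\{p\}$ contains $0,\ldots,z$, so its gain is at least $H(p)$. The total charge is at most
$$\psi_1=A_k+S(p)-\Lambda H(p),\qquad\text{with } s_k<s\le s_{k-1}.$$

*(ii) The last pin is deeper than $p$.* Then $B_r\setminus\{v_r\}$ contains $0,\ldots,p$, so its gain is at least $\max(0,H(p+Y))$. Lemma 5.3 pays for all remaining pins without using the NO exits of $0,\ldots,p$. The other exits have total weight $S(p+Y)$. The total charge is therefore at most
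$$\psi_2=A_k+2S(p+Y)-\Lambda\max(0,H(p+Y)),\qquad\text{with } s\le s_{k-1}.$$

If $k=1$, then $\psi_1\le1+2S_0(0,1)\le2$ and $\psi_2\le1+4S_0(0,2)\le2$.

If $k\ge2$, fix $a,b,k$ and regard $\psi_1$ and $\psi_2$ as functions of $s$. At $s=s_k$, we have $\psi_1=A_{k+1}\le\kappa$ by Lemma 5.2. For $s\le s_{k+1}$, the same lemma gives
$$\psi_2\le A_k+S(p)+S(p+Y)=A_{k+2}\le\kappa.$$
At $s=s_{k-1}$, write $\sigma=S_0(z)=S_1(z)$. Then
$$\psi_1=A_k+\sigma(a+b-2),\qquad\psi_2=A_k+2\sigma(a^2+b^2-a-b),$$
and both are at most $A_k\le\kappa$. Finally, $\psi_1$ is affine on $[s_k,s_{k-1}]$ and $\psi_2$ is affine on $[s_{k+1},s_{k-1}]$. So both are at most $\kappa$ throughout their ranges. This proves Theorem 5.1. □

## 6. OTHER FORMULATIONS

### 6.1 Minimizing Error

Problem 5 of [8] minimizes the error subject to a bound $\alpha$ on the expected cost. We can run **pin** with $\tau$ equal to the optimal probabilistic error. The resulting ladder strategy is at least as accurate, and it exceeds $\alpha$ by no more than the bounds of Theorems 3.5 and 5.1.

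### 6.2 Ratings and Unequal Workers

Suppose $V$ is still binary, but answers come from a finite set. Given $V$, they are independent with distribution $P_V$, where $P_0\ne P_1$ and all probabilities are positive. Grid points are now vectors of answer counts. Let $Z_-$ be the set of answers with $P_1<P_0$, and let $Z_+$ be the set with $P_1>P_0$.

**THEOREM 6.1 (RATINGS).** *On every feasible instance,* **pin** *returns a feasible deterministic grid strategy with*
$$C<\mathrm{OPT}+\frac{2}{\min\{P_0(Z_-)+P_1(Z_-),\ P_0(Z_+)+P_1(Z_+)\}}.$$
*The running time is polynomial in $m$ for a fixed number of possible answers.*

PROOF. Lemma 2.1, Theorem 3.1, Lemma 3.2(a) and Lemma 3.3 hold with sums over all children, by the same proofs. At a low pin, every answer in $Z_-$ is an exit. Since $P_0(Z_-)>P_1(Z_-)$, such an answer has conditional probability at least $(P_0(Z_-)+P_1(Z_-))/2$. High pins are symmetric. Summing over exits gives the bound. □

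For example, suppose each worker is drawn independently from a fixed finite pool, and we see which worker answered. Suppose also that each worker has a known error rate in $(0,1/2)$ that is the same for both values of $V$. Then both sums in the denominator equal one, and the coin saves fewer than two questions.

## 7. RELATED WORK

We discuss crowd filtering, sequential testing, constrained decision processes, and rounding.

**Crowd Filtering:** The model, ladder shapes, the linear program and **shrink** are due to Parameswaran et al. [8]. Ratings and unequal workers were studied in [9]. The closest subsequent work is that of Groz et al. [4], who connect the problem to the sequential probability ratio test and develop more scalable algorithms. The view of **shrink** as a route to an optimal strategy with a single probabilistic point should be credited to them. Our additions are the repeated pinning and its analysis. We know of no earlier bound on the price of determinism in this model that is uniform in the budget and the noise level.

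**Sequential Testing:** The recursion (1) and the threshold structure behind Lemma 2.1 are classical [1, 12]. The bound on the gain in Section 5.2 is an instance of Wald's likelihood ratio argument [12]. Zaikin [13] studies how randomization affects the necessary sample size of Bernoulli tests, whereas we bound the expected length of sequential strategies.

**Constrained Decision Processes:** Lagrangian solutions with minimal randomization go back to Beutler and Ross [2]. Our computation of indices follows the largest-index method of Varaiya et al. [10]. Finding the best deterministic policy is NP-hard for general constrained processes [3]. McMahan [7] gives a fully polynomial approximation scheme that compares against the best deterministic policy. His policies carry extra state that depends on the history, so they need not be grid strategies, and his guarantee does not bound the distance to the probabilistic optimum.

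**Rounding:** Fixing a fractional variable and solving again is the idea behind iterative rounding [5]. Charging for individual departures from a re-solved optimum also underlies constant-regret results in online allocation [11]. Our constant two is reminiscent of the two-bit overhead in the sampling theorem of Knuth and Yao [6]. We use none of these results in our proofs.

## 8. CONCLUSION

We determined the worst-case price of determinism for a single filter. It is two questions when the error rates are equal, $2/(1-\beta)$ when they differ by $\beta$, and $\kappa=2.12696\ldots$ when both are at most one half. Ladder strategies computed in polynomial time achieve all these bounds.

Our extremal instances have a threshold just below the error of asking nothing, so the price may be smaller under much stricter thresholds. Other open questions concern multiple filters, where a coin can also choose which question to ask, and whether the best deterministic grid strategy is always exactly a ladder.

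## APPENDIX

## A. PROOF OF THE COLUMN LEMMA

**Step 1: Reducing to One Parameter.** We have $A_{h+1}=\sum_{j\le h}\bigl(sa^j+(1-s)b^j\bigr)$ and $s\le s_h\le1/(1+(2a)^h)$. Replacing $b$ by $1/2$, and then $s$ by $1/(1+(2a)^h)$, can only increase the sum. Hence
$$A_{h+1}\le2+\varphi_h(a),\qquad\text{where }\varphi_h(a)=\frac{\sum_{j<h}a^j-2}{1+(2a)^h}.$$
By definition, $\kappa=2+\max\varphi_4$. Since $\varphi_4(5/6)=717/5648>1/8$, it suffices to show that $\varphi_h\le1/8$ for $h\ne4$. Equivalently, we show that
$$R_h:=1+(2a)^h-8\Bigl(\sum_{j<h}a^j-2\Bigr)\ge0 .$$

**Step 2: Short Columns.** The claim is immediate for $h\le2$. For $h=3$, we have $R_3=1+8(1-a)(1-a^2)>0$.

For $h=5$, put $w=2a-1\in[0,1]$. Then
$$R_5(w)=\tfrac52-8w+2w^2+7w^3+\tfrac92w^4+w^5 ,$$
which is convex on $[0,1]$. Its derivative is negative at $2/5$ and equals $29/16$ at $1/2$, where $R_5=3/16$. So its minimum lies in $[2/5,1/2]$ and is at least $3/16-29/160>0$.

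**Step 3: Long Columns.** We have $R_{h+1}-R_h=(1+w)^h(w-2^{3-h})$. There are three ranges of $w$.

- If $w\ge1/4$, then $R_h\ge R_5>0$ for all $h\ge5$.
- If $1/8\le w\le1/4$, then $R_5(w)\ge R_5(1/4)>3/4$. For all $h\ge6$, we get $R_h\ge R_6>3/4-(5/4)^5/8>0$.
- If $w\le1/8$, then $\sum_{j<h}a^j-2\le2w/(1-w)$. For all $h\ge5$, we get $R_h\ge2+5w-16w/(1-w)$, which is positive because $13w+5w^2<2$. □
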